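# The Price of Parity: Weighted Order Averaging for an Odd Number of Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a language model's predictions over several orders of $K$ options can cancel both slot preferences and precedence cycles. For even $K$ this takes $K$ passes. For odd $K$, equal weights force $2K$ passes. We ask how many passes are needed when the weights are free, and show that the answer is
$$K+(1+o(1))\frac{\log K}{\log\log K}.$$
The lower bound allows arbitrary real weights and adaptive queries. The upper bound uses only full and half weights. We also determine the trade-off below this threshold: with $k\to\infty$ extra passes, the best slot-balanced design retains a fraction $K^{-2}k^{-(1+o(1))k}$ of precedence-cycle energy. Both constructions rest on a completion theorem for Latin squares with prescribed pairwise margins. It also shows that every large regular tournament is the majority relation of the rows of a Latin square.

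## 1 Introduction

A model that reads a list of options can favor certain slots, and it can favor one option for appearing before another. Yuan and Yuan (2026) show that averaging over rotations removes the first effect but keeps the cyclic part of the second, which they call curl. For even $K$, a Williams square removes both in $K$ passes.

Odd $K$ is different. With equal weights, slot balance makes the number of passes a multiple of $K$, and precedence balance makes it even. Yuan and Yuan therefore recommend $2K$ passes. We know of no smaller exact design in the literature.

An average need not have equal weights, however, and with real weights both divisibility arguments fail. One might then expect two or three extra passes to suffice. We show that weights remove almost all of the doubling, but that no bounded number of extra passes is enough. The reason is that the rows of fractional weight must distinguish every pair of items, and a few rows can distinguish only factorially many.

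Our contributions are:

- **The cost of exact balance.** We determine the number of extra passes, including its leading constant (Theorem 1).
- **The value of each pass.** We give the exact optimum at $K$ passes and the factorial rate at which further passes reduce curl (Theorem 2).
- **Latin squares with prescribed margins.** For small margins, parity and row sums are the only obstructions, even when some item–slot pairs are already used (Theorem 3).

Appendix A contains complete proofs.

## 2 Theory: What Extra Passes Buy

### 2.1 Orders, weights, and margins

Let $K=2n+1\ge3$ and number the slots $-n,\dots,n$. An order $\pi$ puts item $\pi(s)$ in slot $s$. Write $\phi_{xy}(\pi)=1$ if $x$ precedes $y$, and $-1$ if $y$ precedes $x$. A readout $f$ assigns a probability vector to each order, and $\mu$ is its mean over all orders.

A *weighted design* $D$ has rows $d_1,\dots,d_m$, which are orders, and real weights $w_j$ with sum $K$. Given a uniformly random relabeling $\sigma$ of the items, it spends $m$ passes and returns
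$$(T_Df)(\sigma)=\frac1K\sum_j w_jf(\sigma d_j).$$
Its *slot matrix* and *margin matrix* are
$$M_{xs}=\sum_{j:\,d_j(s)=x}w_j,\qquad N_{xy}=\sum_jw_j\phi_{xy}(d_j),\qquad N_{xx}=0.$$
We use these definitions for any weighted list of orders. An item in slot $s$ has $n-s$ items after it and $n+s$ before it, so
$$\sum_yN_{xy}=-2\sum_s sM_{xs}.\tag{1}$$

Let $J$ be the all-ones matrix. The balance axioms of Yuan and Yuan become
$$\textbf{(S)}\ \ M=J,\qquad\qquad \textbf{(P)}\ \ N=0.$$
Applying $T_D$ to a slot indicator or to $\phi_{xy}$ returns an entry of $M/K$ or $N/K$. Hence (S) and (P) hold exactly when $D$ returns $\mu$ for every readout that is a sum of slot and precedence effects. Let $m^*(K)$ be the least number of rows in such a design.

Reversal closure cannot improve on $2K$, even with weights. Each item must occupy slot $0$ in some row, and it also occupies slot $0$ in the reverse of that row.

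### 2.2 The cost of exact balance

**Theorem 1 (Price of parity).** *As $K\to\infty$ through odd integers,*
$$m^*(K)=K+(1+o(1))\frac{\log K}{\log\log K}.$$
*The upper bound is attained with weights in $\{\frac12,1\}$.*

The lower bound comes from a count. Put $B_k=(4k)^k$, with $B_0=1$.

**Proposition 1 (Parity classes).** *If a design with $K+k$ rows satisfies (S), then the items fall into at most $B_k$ classes such that $N_{xy}$ is an odd integer for distinct $x,y$ in the same class.*

*Idea.* Each item partitions the rows of fractional weight according to its slot. Between two items with the same partition, those rows act like rows of integer weight.

For the upper bound, call a list of orders an *even family* if every item–slot pair occurs an even number of times. Call it *simple* if every such pair occurs zero or two times. Its *parity graph* joins $x$ and $y$ when $x$ precedes $y$ in an odd number of rows. This is symmetric because the number of rows is even.

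**Proposition 2 (Short parity families).** *For odd $K$, some simple family with at most $(2+o(1))\log K/\log\log K$ rows has a complete parity graph.*

*Idea.* One round separates many groups of items, yet moves each group in only two rows. Each group reuses its other rows in the next round.

At weight $\frac12$, these rows correct the parity of every margin. Theorem 3 below supplies the remaining rows.

**Corollary A (Adaptivity does not help).** *A deterministic adaptive algorithm that returns $\mu$ for every readout made of slot and precedence effects needs $m^*(K)$ passes in the worst case.*

### 2.3 What each pass removes

The curl space consists of the functions $f_B=\sum_{x<y}B_{xy}\phi_{xy}$, where $B$ is skew with zero row sums. Following Yuan and Yuan, the *curl retention* $\rho(D)$ is the mean of $\|T_De\|^2$ over an orthonormal basis of this space. Norms use the uniform law on orders. Rotation has $\rho=1$. Let $\rho^*(K,k)$ be the infimum of $\rho$ over designs that satisfy (S) and have at most $K+k$ rows.

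**Theorem 2 (Pass–curl trade-off).** *Let $K\ge3$ be odd.*

*(i) For every $k\ge0$,*
$$\rho^*(K,k)\ge\frac{3(K/B_k-1)}{K(K-1)(K-2)}.$$

*(ii) $\rho^*(K,0)=3/(K(K-2))$, attained by the single square with Williams' zigzag seed.*

*(iii) Fix $\varepsilon>0$. If $k\to\infty$ and $k\le(1-\varepsilon)\log K/\log\log K$, then*
$$\rho^*(K,k)=K^{-2}\,k^{-(1+o(1))k}.$$

At five, seven and nine options, the best slot-balanced $K$-pass design thus retains 20%, 8.6% and 4.8% of curl.

### 2.4 Completing a design

**Theorem 3 (Completion with prescribed margins).** *Let $K$ be odd and sufficiently large. Let $M$ be a $0/1$ item–slot matrix whose row and column sums all equal $u\le\log K$. Let $N$ be an integer skew matrix with $|N_{xy}|\le\log K$. There are $K-u$ orders of weight $1$ with slot matrix $J-M$ and margin matrix $N$ if and only if*
$$N_{xy}\equiv K-u\pmod 2\quad(x\ne y),\qquad \sum_yN_{xy}=2\sum_s sM_{xs}\quad\text{for all }x.$$

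*Idea.* Almost all rows are placed in pairs that are reverses of each other up to one exchange near the middle. This leaves a small margin error, which planted switches remove without changing the slot matrix.

The case $u=0$ gives the following.

**Corollary B (McGarvey's theorem for Latin squares).** *Every regular tournament of sufficiently large order is the majority relation of the rows of a Latin square, with every contest decided by one vote.*

## 3 Related Work

**Order averaging.** The closest work is Yuan and Yuan (2026), whose axioms and retention measure we use. They note the parity obstruction for equal weights, and they study unequal weights on the rows of an even-order Williams square. The use of two squares at odd order goes back to Williams (1949), for adjacency balance. Fitas (2026) determines worst-case variances of balanced, equally weighted samples of orders.

**Designs on permutations.** Order-of-addition designs estimate the precedence coefficients themselves (Peng et al., 2019). Georgiou et al. (2026) use parity to bound their efficiency at odd run sizes. Cooper and Dukes (2026) study linear combinations of permutation matrices that equal a constant matrix, without precedence constraints. The slot identities behind our Lemmas A.1 and A.2 are versions modulo 2 of their Example 3.1 and Proposition 3.3.

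**Realizing margins.** McGarvey (1953) and Debord (1987) realize tournaments and margin matrices by lists of orders with no constraint on slots. Boehmer et al. (2023) study the elections that share a slot matrix. Theorem 3 prescribes both matrices. Its proof borrows from Erdős and Moser (1964) the idea of treating together all items with the same short pattern. Lemma A.6 is in the spirit of the coin-weighing constructions of Lindström (1965) and Cantor and Mills (1966). Our switches are Latin trades, and the final filling uses Barber et al. (2017).

## 4 Conclusion

For odd $K$, the factor of two in exact slot and precedence balance comes from requiring equal weights. With free weights the overhead is $(1+o(1))\log K/\log\log K$ passes. Negative weights and adaptive queries do not lower this leading term.

## Limitations

Theorems 1, 2(iii) and 3 are asymptotic, and we give no useful threshold for $K$. They provide no shorter exact design at five, seven or nine options, where the applicable result is Theorem 2(ii). Our designs do not impose adjacency balance and do not cancel all higher reversal-odd modes. We report no experiments.

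## Appendix A: Complete Proofs

### A.1 Setting and Notation

Logarithms are natural unless marked. Asymptotic bounds are uniform over items, rows and slots.

For graphs on one vertex set, $G+G'$ is the symmetric difference. The *cost* of $G$ is the least size of an even family with parity graph $G$. Adding two equal rows changes neither evenness nor the parity graph, so even families can be padded.

For vectors indexed by items, put $a\wedge b=ab^\top-ba^\top$. Let $e_x$ be a unit vector and put $\Psi_{xyz}=e_x\wedge e_y+e_y\wedge e_z+e_z\wedge e_x$. A matrix is *sparse* if every row has $\ell_1$ norm $o(K)$.

We use the Chernoff bound and Hoeffding's inequality for sampling without replacement. We also use two consequences of Hall's theorem. A regular bipartite graph splits into perfect matchings. A bipartite graph with two sides of size $h$ and minimum degree at least $h/2$ has a perfect matching. The one deep input is the following.

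**Triangle decomposition theorem** (Barber et al., 2017, Theorem 1.2(i)). *Fix $\varepsilon>0$ and let $h$ be sufficiently large. Suppose a tripartite graph has three parts of size $h$, and each vertex has equally many neighbors in the two other parts, at least $(24/25+\varepsilon)h$ in each. Then its edges can be partitioned into triangles.*

### A.2 Auxiliary Lemmas: Even Families

A *windmill* is a union of triangles that share one vertex and are otherwise disjoint.

**Lemma A.1 (Basic costs).** *(a) Cost is subadditive under $+$. A vertex-disjoint union costs at most the maximum cost of its parts.*

*(b) A triangle costs at most $6$. A complete bipartite graph with both sides even has a simple family of $4$ rows. A windmill costs at most $20$.*

*Proof.* (a) For a sum, combine the two lists. For a disjoint union, pad the families to equal size and write them side by side.

(b) For a triangle, take all six orders.

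Suppose $x$ can take two slots and $y$ two other slots. View each pair of slots as a chord. Then $x$ precedes $y$ in an odd number of the four combinations exactly when the chords cross, meaning that exactly one slot of $y$ lies between those of $x$.

Now split the items of a base order into two sets. Let $\alpha$ and $\gamma$ each rearrange one set within its own slots, moving all its items. Applying neither, one, or both gives a simple family of four rows. Its edges are the pairs from different sets whose chords cross.

For the bipartite graph, halve the sides as $X\cup X'$ and $Y\cup Y'$, and take the base order $XYX'Y'$. Let $\alpha$ exchange the intervals $X,X'$, and let $\gamma$ exchange $Y,Y'$.

For a windmill with hub $o$ and at least two triangles, split the triangles into two nearly equal groups. Let one group be $ox_jy_j$ for $1\le j\le h$. Choose distinct non-hub vertices $z_1,\dots,z_h$ from the other group. The triangle $ox_jy_j$ is the sum of the triangle $z_jx_jy_j$ and the cycle $ox_jz_jy_j$. The triangles $z_jx_jy_j$ are disjoint, so together they cost at most $6$. For the cycles, take the base order
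$$o,\ x_1,\dots,x_h,\ z_1,y_1,\ z_2,y_2,\ \dots,\ z_h,y_h.$$
Let $\alpha$ send each of $o,z_1,\dots,z_h$ to the slot of the next, cyclically. Let $\gamma$ exchange each $x_j$ with $y_j$. The chord of $o$ crosses every chord $x_jy_j$, and the chord of $z_j$ crosses only $x_jy_j$. So each group costs at most $10$. ∎

For $\omega\in\{0,1\}^d$, let $G_\omega$ be the graph on $\{0,1\}^d$ that joins two strings when their first difference is at a position $i$ with $\omega_i=1$. Thus $G_\omega+G_{\omega'}=G_{\omega+\omega'}$, with addition modulo 2.

**Lemma A.2 (Two rows per round).** *Let $\nu\ge1$. Suppose $\omega$ is a concatenation of $h$ words, each ending in $0$ and containing at most $\nu$ ones. Then $G_\omega$ costs at most $2^\nu+2h$.*

*Proof.* Put $t=2^\nu+2h$ and write $\omega=\alpha0\omega'$, where $\alpha0$ is the first word. The vertices of $G_{\alpha0}$ come in twins $z0,z1$. Let $\bar\alpha$ be the complement of $\alpha$.

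The *home order* lists all $z0$ in lexicographic order of $z$, and then all $z1$ in lexicographic order of $z+\bar\alpha$. The chords joining the twins of $z$ and of $z'$ cross exactly when the two halves order $z,z'$ alike. This happens exactly when $z,z'$ first differ at a one of $\alpha$.

Color both twins of $z$ by the digits of $z$ at the ones of $\alpha$. There are at most $2^\nu$ colors, and vertices of one color are nonadjacent in $G_{\alpha0}$. Take the following $t$ rows:

- one row that exchanges all twins;
- for each color, one row that exchanges only the twins of that color;
- copies of the home order.

Each vertex is away from home in exactly two rows, both times in its twin's slot. So the family is even. For vertices of different colors, the four combinations of home and away occur $1,1,1$ and $t-3$ times. They are therefore joined exactly when their chords cross. Vertices of one color are away together twice and at home together $t-2$ times, so they are not joined. The parity graph is $G_{\alpha0}$, which settles $h=1$.

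For $h>1$, replace each vertex by a contiguous copy of the vertex set of $G_{\omega'}$. In the $t-2$ rows where that copy is at home, order it by a family for $G_{\omega'}$, which exists by induction. In its other two rows use one fixed order. The result is even and has parity graph $G_\omega$. ∎

**Lemma A.3 (Complete graphs).** *For odd $L$, the cost $p(L)$ of the complete graph on $L$ vertices is at most $(2+o(1))\log L/\log\log L$.*

*Proof.* Let $\nu\ge2$. Write $1^{d-1}0=\omega_1+\omega_2$, where $\omega_2$ holds the ones at multiples of $\nu$ and $\omega_1$ holds the others. Cut $\omega_1$ after each multiple of $\nu$. Cut $\omega_2$ after each position congruent to $-1$ modulo $\nu^2$. Every resulting word ends in $0$ and has at most $\nu$ ones. Hence $G_{1^{d-1}0}$, which is a complete graph minus a perfect matching, costs at most
$$2^{\nu+1}+2d/\nu+2d/\nu^2+6.\tag{2}$$

Set one vertex aside, and split the others into parts whose sizes are the powers of two in the binary expansion of $L-1$. All parts have even size. The complete graph is the sum of three graphs.

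1. The first has a copy of $G_{1^{d-1}0}$ on each part of size $2^d$. Its cost is bounded by (2) with $d=\log_2L$.
2. The second is the windmill formed by the missing matchings and the vertex set aside.
3. The third joins all vertices in different parts. Label the parts by binary strings of length $O(\log\log L)$. The pairs whose labels first differ at a given position form disjoint complete bipartite graphs with even sides. So this graph costs $O(\log\log L)$.

Take $\nu=\lfloor\log_2(\log L/(\log\log L)^2)\rfloor$. ∎

**Lemma A.4 (Blow-up).** *Let $K=Lb+r$ with $L$ odd and $b,r\ge p(L)/2$. Split the items into $L$ blocks of size $b$ and a remainder of size $r$. Some simple family of $p(L)$ rows joins exactly the pairs lying in two different blocks.*

*Proof.* Take a family realizing $p(L)$. Replace its vertices by the blocks, using any bijection, and append the remainder to each row. For each block, and for the remainder, pair the rows so that paired rows put it in the same interval. Give the $p(L)/2$ pairs distinct cyclic shifts of its internal order. ∎

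### A.3 Auxiliary Lemmas: Switches and Fillings

Put $v=(\log K)^3$. Call an integer skew matrix *moderate* if its entries have absolute value at most $v$ and its row sums are $o(K)$.

**Lemma A.5 (Path expansion).** *If $E$ is moderate, the items can be numbered so that, with $\xi_i=e_i-e_{i+1}$,*
$$E=\sum_{i,j}W_{ij}\,\xi_i\wedge\xi_j+E',$$
*where $E'$ is sparse and the $W_{ij}$ are integers of size $(\log K)^{O(1)}$.*

*Proof.* Let $g=\lceil v^2\log^2K\rceil$. Partition the items at random into groups of fixed sizes between $g$ and $2g$. For a group $A$ and an item $y$, the sum $E(A,y)=\sum_{x\in A}E_{xy}$ has mean $o(g)$. By Hoeffding's inequality, some partition makes all deviations $O(v\sqrt{g\log K})=o(g)$. Fix it and number the items group by group.

For each ordered pair $(A,B)$ of distinct groups choose a leader in $A$, so that each item is chosen $O(K/g^2)$ times. Let $a$ and $b$ be the leaders for $(A,B)$ and $(B,A)$. With $x$ ranging over $A$ and $y$ over $B$,
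$$\sum_{x,y}E_{xy}\,e_x\wedge e_y=\sum_{x,y}E_{xy}(e_x-e_a)\wedge(e_y-e_b)+\sum_yE(A,y)\,e_a\wedge(e_y-e_b)-\sum_xE(B,x)\,e_x\wedge e_b.$$
The first sum on the right expands in the $\xi_i\wedge\xi_j$ with coefficients at most $4g^2v$. Different pairs $\{A,B\}$ use different indices $(i,j)$.

The other two sums contribute $o(g^2)$ to the norm of a leader's row, and $o(g)$ to the other rows of $A\cup B$. Over all pairs this is $o(K)$ per row. Entries inside groups add at most $2gv$ per row. ∎

**Lemma A.6 (A small dictionary).** *Let $q=4^\kappa\ell$ for positive integers $\kappa,\ell$. There is a set $\mathcal V\subseteq\{0,\pm1\}^q$ of size at most $(\kappa+1)4^\kappa3^\ell$ such that every $z\in\mathbb Z^q$ with $\|z\|_\infty\le2^\kappa$ is a sum of at most $2(\kappa+1)q/\sqrt\ell$ members of $\mathcal V$.*

*Proof.* View vectors as $4^\kappa\times\ell$ matrices with the Frobenius norm. For $0\le j\le\kappa$, let $H_j$ be block diagonal of order $4^\kappa$, with Hadamard blocks of order $4^j$. Then $2^{-j}H_j$ is orthogonal, and we take $H_0=I$. Let $\mathcal V$ consist of the products of a column of some $H_j$ with a row vector in $\{0,\pm1\}^\ell$.

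Start from $Z_\kappa=z$. Given $Z_j$ with $\|Z_j\|\le2^j\sqrt q$, round $H_j^{-1}Z_j$ to a nearest integer matrix $U_j$ and put $Z_{j-1}=Z_j-H_jU_j$. Then $\|U_j\|\le2\sqrt q$ and $\|Z_{j-1}\|\le2^{j-1}\sqrt q$. Since $Z_0$ is integral, $Z_{-1}=0$. Thus $z=\sum_jH_jU_j$.

A row $y$ of $U_j$ is a sum of $\|y\|_\infty\le\|y\|_2$ vectors in $\{0,\pm1\}^\ell$. By Cauchy–Schwarz over the $q/\ell$ rows, $H_jU_j$ is a sum of at most $2q/\sqrt\ell$ members of $\mathcal V$. ∎

A *box* is a partly filled array with $o(K)$ rows, whose columns are $o(K)$ consecutive slots, and with no item repeated in a row or column. A *switch* rearranges items within disjoint, fully filled intervals of rows, and preserves the content of each column. Extend the rows to orders in any way. A switch then preserves the slot matrix, and its effect on margins does not depend on the extension. It *removes* $E$ if that effect is $-2E$.

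**Lemma A.7 (Removing a moderate matrix).** *Let $E$ be moderate. Forbid some item–slot pairs, at most $v$ per item and per slot. Then there is a box, starting at any given slot $s\le K/4$ and avoiding the forbidden pairs, with a switch that removes $E-E'$ for some sparse integer matrix $E'$.*

*Proof.* Apply Lemma A.5. In Lemma A.6 take $\ell=\lfloor\frac15\log_3K\rfloor$ and $\kappa=O(\log\log K)$ with $2^\kappa\ge\max|W_{ij}|$. Put $\tau=\lceil2(\kappa+1)q/\sqrt\ell\rceil$ and $\eta=\tau/q$. Then $q=(\log K)^{O(1)}$ and $1/q\le\eta=o(1)$. Set
$$\Delta=\lceil K^{1/4}\rceil\ge|\mathcal V|,\qquad\beta=\lceil K^{1/3}\rceil,\qquad T=\Big\lceil\frac{\beta}{\Delta\sqrt\eta}\Big\rceil,\qquad\lambda=\Big\lceil\frac{\eta^{1/3}K}{\beta}\Big\rceil.$$

*Splitting the sum.* Identify $i$ with the edge $\{i,i+1\}$. Treating odd and even edges separately, group the edges into *chunks* of $q$ and the chunks into *batches* of $\beta$. The last groups may be smaller. There are $O(K/(\beta q))$ batches, and the edges of a batch are disjoint.

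Set $W_{ij}=0$ whenever edge $j$ meets an edge in the batch of $i$. Each item is involved in $O(\beta q)$ such terms, so the change is sparse.

For each chunk $Q$ and edge $j$, write $(W_{ij})_{i\in Q}$ as a sum of at most $\tau$ dictionary vectors. Use no terms for the zero vector. For a short chunk, pad with zeros and then discard the extra coordinates.

A *task* is a pair $(Q,r)$ with $1\le r\le\tau$. Sort the edges $j$ that have an $r$th term by the value $d$ of that term. Cut the classes into at most $2\Delta$ *pieces* in total, each with at most $\lceil K/\Delta\rceil$ edges. Give each piece the vector $a=\sum_{i\in Q}d_i\xi_i$. Then
$$\sum_{i,j}W_{ij}\,\xi_i\wedge\xi_j=\sum_{\text{pieces}}a\wedge\sum_{j\in\text{piece}}\xi_j.\tag{3}$$

*Assigning rows and columns.* Divide $3\lambda\beta=o(K)$ consecutive columns into $\beta$ *strips*, each made of three consecutive *windows* of width $\lambda$. Give the chunks of each batch distinct strips. For each batch and each $r\le\tau$, create $2\Delta$ *bands*, each made of $T$ row pairs. This uses $O(\sqrt\eta K)$ rows.

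Independently for each task, send its pieces by a uniformly random injection to the $2\Delta$ bands for its batch and its $r$. An edge lies in at most one piece per task. Hence the number of pieces in a given band that contain a given edge is a sum of independent indicators with mean at most $\beta/(2\Delta)$. By the Chernoff and union bounds, some outcome makes all these numbers at most $\beta/\Delta$.

Now assign each edge of each piece to a row pair of its band. We require that the edges assigned to a row pair be disjoint, and that a piece send at most $\lceil4K/(\Delta T)\rceil=o(\lambda)$ edges to any row pair. A greedy assignment works. The first rule excludes at most $3\beta/\Delta=o(T)$ row pairs, and the second at most $T/2$.

A piece and a row pair of its band determine a *site*: those two rows, within the strip of the piece's chunk. Let $b$ be the sum of the $\xi_j$ that the piece sends there. Then (3) is the sum of $a\wedge b$ over all sites. At each site,
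$$a=\mathbf 1_X-\mathbf 1_{X'},\qquad b=\mathbf 1_Y-\mathbf 1_{Y'},\qquad|X|=|X'|,\quad|Y|=|Y'|.$$
These sets have size $o(\lambda)$, and all such sets in one row pair are disjoint.

*Filling the sites.* Put $X,Y,X'$ in the three windows of the upper row, and $X',Y',X$ in those of the lower row.

An item lies in at most two chunks, so it occurs in $a$ at $O(\tau\Delta T)=o(\lambda)$ sites. A strip hosts $O(\eta K/\beta)=o(\lambda)$ tasks, and an item occurs in $b$ at no more than two sites per task. Each placement therefore has only $o(\lambda)$ columns that are occupied in its row, forbidden, or already hold the item. So the placements can be made greedily.

In each window of a site, the two rows now have equally many empty cells, at least two each. Match these cells across the two rows so that matched cells lie in different columns. Fill each matched pair with a single item that is absent from both rows and both columns and is not forbidden there. Only $o(K)$ items are excluded, so this is possible.

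*The switch.* At each site, exchange the two rows on the first and third windows. Column contents are preserved, and each row keeps the same items within the site. Precedences inside a window, or between the first and third windows, are unchanged in total.

Let $A_1,A_2,A_3$ and $A_1',A_2',A_3'$ be the indicator vectors of the upper and lower windows. The margin matrix changes by
$$-(A_1-A_1')\wedge(A_2-A_2')-(A_2-A_2')\wedge(A_3-A_3')=-a\wedge b-b\wedge(-a)=-2\,a\wedge b.$$
Summing over the sites removes (3). ∎

Next consider an array with row set $R$ and columns $\pm s$ for $s$ in a set $C$ of positive slots. A *line* is a row or a column pair $\pm s$. Each line is given a set of items that it *needs*.

**Lemma A.8 (Filling).** *Let $|R|$ and $|C|$ be $(\frac12+o(1))K$. Suppose that:*

*(a) each line has as many empty cells as needed items;*

*(b) each item is needed by equally many rows and column pairs;*

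*(c) each line needs all but $o(K)$ items, and each item is needed by all but $o(K)$ lines.*

*Then the empty cells can be filled so that each line receives exactly the items it needs.*

*Proof.* By (a) and (c), all but $o(K)$ cells of each line are empty. Placing an item in an empty cell whose two lines need it, and updating their needs, preserves (a) and (b).

Split the items into sets $A^+,A^-$ of sizes $n,n+1$. For each line, let $\delta$ be its number of empty cells in positive columns minus its number of needed items in $A^+$. Then $|\delta|\le\varepsilon K$, where $\varepsilon=o(1)$ is chosen so that $\varepsilon K\ge1$ also bounds the other $o(K)$ terms. Give each row the charge $\delta$ and each column pair the charge $-\delta$. By (b), the total charge is zero.

Placing an item of $A^-$ in cell $(i,s)$ moves a unit of charge from row $i$ to the pair $\pm s$. Placing an item of $A^+$ in $(i,-s)$ moves a unit the other way. Match the positive units with the negative units, giving $O(\varepsilon K^2)$ pairs. Cancel each pair along a path of two or three moves.

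Choose the inner lines and the items of these paths greedily, among those used fewer than $\sqrt\varepsilon K$ times so far. Only $O(\sqrt\varepsilon K)$ lines and items ever reach this threshold. A line is an endpoint at most $\varepsilon K$ times, so nothing is used more than $O(\sqrt\varepsilon K)$ times. Each choice therefore excludes only $O(\sqrt\varepsilon K)$ candidates. At the end every $\delta$ is zero, and (a)–(c) still hold.

For each sign, form a tripartite graph on $R$, $C$ and $A^\pm$. Join $i$ to $s$ when $(i,\pm s)$ is empty, and join each line to the items it needs. Every vertex has equally many neighbors in the two other parts, and misses $o(K)$ vertices of each. Triangle decompositions of the two graphs give the required filling.

It remains to equalize the parts, whose sizes differ by $o(K)$. Take a vertex in a part that is too large. Its two neighborhoods have equal size and span a nearly complete bipartite graph, which has a perfect matching. Remove the resulting triangles and delete the vertex. Every other vertex loses at most one triangle. After $o(K)$ such steps, the triangle decomposition theorem applies. ∎

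### A.4 Proposition 1: Parity Classes

Let $F$ be the set of rows with non-integer weight. Fix an item $x$, and group all rows by the slot of $x$. By (S) there are $K$ groups, each of weight $1$. So the group sizes, each reduced by one, sum to $k$.

The nonempty intersections of the groups with $F$ form a partition $\mathcal P_x$ of $F$. Each part has integer weight, and hence at least two rows. Also $|F|-|\mathcal P_x|\le k$. It follows that $|F|\le2k$ and $|\mathcal P_x|\le k$.

Such a partition is determined by the set of first rows of its parts, together with a map from the other rows of $F$ to that set. There are thus at most $4^kk^k=B_k$ possibilities. Classify the items by $\mathcal P_x$.

If $x\ne y$ and $\mathcal P_x=\mathcal P_y$, then both items have constant slots on each part. The rows in which $x$ precedes $y$ therefore have an integer total weight $I$. So $N_{xy}=2I-K$ is odd. ∎

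### A.5 Proposition 2: Short Parity Families

Let $t(K)$ be the least size of a simple family with complete parity graph. A Latin square together with its reversed rows gives $t(K)\le2K$ for all odd $K$.

Let $K$ be large, and let $b$ be the least odd integer with $b\ge\log K$. Write $K=Lb+r$ with $L$ odd and $b\le r<3b$. Then $r$ is even and $p(L)\le b$.

Fix a base order that lists $L$ blocks of size $b$ and then a remainder $Z$ of size $r$. Let $H$ be the union of the first $L-1$ blocks, and let $B$ be the last block. The complete graph is the sum of the graph in Lemma A.4 and three others:

| Graph | Rows in a simple family |
|---|---|
| a clique on each block in $H$ | $t(b)$ |
| a clique on $B\cup Z$ | $t(b+r)$ |
| all pairs between $H$ and $Z$ | $4$ |

Realize the cliques in their base intervals. For the last graph, use Lemma A.1, moving the halves of $H$ and $Z$ as rigid intervals. In each family, put the uninvolved items in an interval at one end, pair the rows, and shift that interval cyclically by $j$ in the $j$th pair. These are simple families on all $K$ items.

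We must make the four families use disjoint item–slot pairs. The *displacement* of an entry is its slot minus its base slot, modulo $K$. Each of the three families above has $O(b)$ distinct displacements.

Moving the first item of every row to the end preserves the parity graph of an even family, because each item is first an even number of times. It also preserves simplicity and shifts all displacements by one. Since $b^2=o(K)$, we can rotate the three families so that their displacement sets and $[-3b,3b]$ are pairwise disjoint. They then avoid each other, and they avoid the entries of $Z$ in the blow-up.

Call the $L$ base intervals of the blocks *places*. In the three rotated families, each block meets $O(b)$ places, and each place is met by $O(b)$ blocks. In the family realizing $p(L)$, each vertex visits at most $b$ places, and each place is visited by at most $b$ vertices. So each vertex shares a place with $O(b^2)$ blocks, and conversely. By Hall's theorem, some bijection matches every vertex to a block with which it shares no place. Use that bijection in Lemma A.4.

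The union of the four families is now simple, so
$$t(K)\le p(L)+t(b)+t(b+r)+4.$$
The bounds $t(b)\le2b$ and $t(b+r)\le8b$ give $t(K)=O(\log K)$. Applying this new bound to $b$ and $b+r$ gives $t(K)\le p(L)+O(\log\log K)$. Lemma A.3 finishes the proof. ∎

### A.6 Theorem 1 and Corollary A: The Price of Parity

*Lower bound.* Under (P), every class in Proposition 1 is a single item. Hence $K\le(4k)^k$, which gives $k\ge(1-o(1))\log K/\log\log K$.

*Upper bound.* Take the family of Proposition 2, with $2u$ rows, and give each row weight $\frac12$. Its slot matrix $M$ is a $0/1$ matrix with row and column sums $u\le\log K$.

If $x$ precedes $y$ in $n_{xy}$ of these rows, their margin is $N'_{xy}=n_{xy}-u$. Thus $|N'_{xy}|\le u$ and $N'_{xy}\equiv K-u\pmod2$. By (1), $N=-N'$ has the row sums required in Theorem 3. Adding the $K-u$ rows from that theorem gives (S) and (P) with $K+u$ rows. ∎

*Corollary A.* Let $V$ be the span of the slot indicators and the $\phi_{xy}$. Run the algorithm on the constant uniform readout. Suppose some $g\in V$ vanishes on all queried orders and has nonzero mean. Add a small multiple of $g$ to one coordinate of the readout and subtract it from another. This changes $\mu$ but no answer to a query, a contradiction.

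So on $V$ the mean is a linear combination of the queried evaluations. Its coefficients, multiplied by $K$, are weights satisfying (S) and (P). ∎

### A.7 Theorem 2: The Pass–Curl Trade-off

The curl space has dimension $\binom{K-1}2$, and $\|f_B\|^2=\frac13\sum_{x<y}B_{xy}^2$ on it (Yuan and Yuan, 2026, Lemmas A.2 and A.3). The value $(T_Df_B)(\sigma)$ is $1/K$ times the inner product of $B$ with a relabeling of $N$. Under (S), $N$ has zero row sums by (1). Parseval's identity gives
$$\rho(D)=\frac{6\sum_{x<y}N_{xy}^2}{K^2(K-1)(K-2)}.\tag{4}$$

(i) By Proposition 1 and convexity, at least $\frac K2(K/B_k-1)$ pairs have $N_{xy}^2\ge1$. Substitute this in (4).

(ii) Row $t\in\mathbb Z_K$ of the zigzag square is $(t,t+1,t-1,\dots,t+n,t-n)$. It lists the items by their distance from $t+\frac14$ on the circle $\mathbb R/K\mathbb Z$. The points closer to $x$ than to $y$ form an open half circle, which contains $n$ or $n+1$ of the points $t+\frac14$. So $N_{xy}=\pm1$ for all $x\ne y$, and equality holds in (i).

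(iii) In this range $B_k\le K^{1-\varepsilon}$ for large $k$, so (i) gives the lower bound.

For the upper bound, fix $0<\delta<1$ and put $b=\lceil Kk^{-(1-\delta)k}\rceil\ge K^\varepsilon$. Write $K=Lb+r$ with $L$ odd and $b\le r<3b$. Then $L\le k^{(1-\delta)k}$, so $p(L)\le2k$ for large $k$. Give the rows of Lemma A.4 weight $\frac12$, and let $N'$ be their margin matrix.

Their parity graph misses $O(Kb)$ pairs, and its degrees are $(L-1)b$ or $0$. Its complement therefore has even degrees and an Eulerian orientation. Let $\Theta$ be the skew adjacency matrix of this orientation.

Theorem 3 applies with $N=\Theta-N'$. The resulting design satisfies (S), has at most $K+k$ rows, and has margin matrix $\Theta$. By (4), $\rho=O(K^{-2}k^{-(1-\delta)k})$. Since $\delta$ is arbitrary, (iii) follows. ∎

### A.8 Theorem 3: Completion with Prescribed Margins

The parity condition is necessary because each margin is a sum of $K-u$ signs. The row-sum condition is necessary by (1). We prove sufficiency in five steps. Let $c$ be the least odd integer with $c\ge\log^2K$, and put $h=\lceil3K/c\rceil=o(K)$.

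**Step 1: the middle slot.** Choose a set $Z$ of $c$ items that includes every $x$ with $M_{x0}=1$. Pair the other items as $(x_i,y_i)$ for $i\in R=\mathbb Z_{(K-c)/2}$, and put $z_i=x_{i+1}$. Let
$$F=\{(x,s):s>0,\ M_{xs}+M_{x,-s}>0\}.$$
Choose $s_i\in\{1,\dots,h\}$ greedily so that:

- $s_i\ne s_{i\pm1}$;
- none of $(x_i,s_i)$, $(y_i,s_i)$, $(z_i,s_i)$ lies in $F$;
- each $s$ is chosen $n_s\le(c-1)/2$ times.

At most $2+3u+K/(c-1)<h$ values are excluded at each choice. Let $P$ be the set of these $3|R|$ distinct pairs.

There is a bipartite graph $\Gamma\supseteq F$ between items and positive slots, disjoint from $P$, in which each item has degree $(c-1)/2$ and slot $s$ has degree $c-n_s$. Indeed, both degree sums equal $K(c-1)/2$, and the required degrees exceed those of $F$. So we can add at least $K$ edges to $F$ to obtain a multigraph with these degrees. If an added edge is repeated or lies in $F\cup P$, exchange its slot with that of another added edge. All but $O(c^2)$ choices give two new edges outside $P$, which reduces the number of bad edges. Repeat until none remain.

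**Step 2: unpaired rows.** Let $M'$ be the $0/1$ matrix with ones at:

- $(x,s)$ and $(x,-s)$ for $(x,s)\in\Gamma$;
- $(x,0)$ for $x\in Z$;
- $(x_i,s_i)$ and $(y_i,-s_i)$ for $i\in R$.

Its row and column sums all equal $c$, and $M'\ge M$. Split $M'-M$ into $c-u$ orders, and let $N^0$ be their margin matrix.

Put $E=(N^0-N)/2$. This is integral because $c\equiv K\pmod2$, and its entries have size at most $c$. By (1) and the hypothesis, row $x$ sums to $-\sum_ssM'_{xs}$, which has size at most $h$. So $E$ is moderate.

**Step 3: paired rows.** Call an array of orders $(\pi_i)_{i\in R}$ *admissible* if:

- $\pi_i$ has $x_i,y_i,z_i$ in slots $-s_i,0,s_i$;
- for each $s>0$, the other cells of columns $\pm s$ hold exactly the items $x$ with $(x,s)\notin\Gamma\cup P$, once each.

Let $\pi_i'$ be the reverse of $\pi_i$ with $x_i$ and $y_i$ exchanged. It has $z_i,x_i,y_i$ in slots $-s_i,0,s_i$. The orders $\pi_i,\pi_i'$ together have slot matrix $J-M'$. Adding the rows of Step 2 gives $K-u$ orders with slot matrix $J-M$.

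An order and its reverse have opposite margins. So the total margin matrix is $N^0+2E^1$, where the integer matrix $E^1$ records the exchanges. It depends only on the columns $|s|\le h$ of the array.

The matrix $E^1$ is sparse. An item is exchanged at most once, which contributes $O(h)$ to its row. It lies between two exchanged items in $O(h)$ rows, and each of those contributes $O(1)$.

**Step 4: a first filling.** Begin with only $x_i,y_i,z_i$ in row $i$. A row needs the items it lacks. The pair $\pm s$ needs the items $x$ with $(x,s)\notin\Gamma\cup P$. Conditions (a) and (b) of Lemma A.8 hold:

- a row has $K-3$ empty cells and needs $K-3$ items;
- the pair $\pm s$ has $K-c-2n_s$ empty cells and needs $K-(c-n_s)-3n_s$ items;
- an item lying in $j$ of the triples is needed by $(K-c)/2-j$ rows and by $n-(c-1)/2-j$ column pairs.

Take the box of Lemma A.7 for $E$, starting at slot $h+1$ and with $\Gamma$ forbidden. Assign its rows to distinct rows $i\in R$, so that the box row assigned to $i$ contains none of $x_i,y_i,z_i$. This can be done greedily. There are $o(K)$ box rows, each has $o(K)$ items, and each item lies in at most two triples.

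Placing the box preserves (a) and (b), and (c) holds. Lemma A.8 with $C=\{1,\dots,n\}$ gives an admissible array.

Suppose we form the $K-u$ orders of Step 3 and then perform the box's switch in the rows $\pi_i$ only. The slot matrix remains $J-M$, and the margin matrix becomes
$$N^0+2E^1-2(E-E')=N+2E^2,\qquad E^2=E^1+E'.$$
The matrix $E^2$ is integral, skew and sparse. By (1) and the hypothesis on $N$, its row sums are zero. It is the same for every admissible array that agrees with ours on the box entries and on the columns $|s|\le h$.

**Step 5: the sparse remainder.** The positive entries of $E^2$ define a directed multigraph with equal in-degree and out-degree at each vertex. Split it into simple directed cycles, each of length at least three. Triangulate each cycle in a zigzag, so that each of its vertices lies in at most three triangles. The diagonals cancel. This writes $E^2$ as a sum of matrices $\Psi_{xyz}$, with each item in $o(K)$ terms.

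In the unswitched array, erase everything except the box entries and the columns $|s|\le h$. Choose $\varepsilon=o(1)$ so that $\varepsilon K$ bounds $c$, the number of triangles containing any item, and the number of remaining entries of any item.

Take $3\lceil\sqrt\varepsilon K\rceil$ rows not used by the box, and equally many consecutive columns to its right. Cut this region into $3\times3$ tiles. For each term $\Psi_{xyz}$, write the rows $xyz$, $yzx$, $zxy$ in an unused tile. Choose the tile so that none of these items already occurs in its rows or columns, or is forbidden in its columns by $\Gamma$. At most a third of the tiles are ever used, and the other conditions exclude an $O(\sqrt\varepsilon)$ fraction. So a suitable tile always exists. Reversing the three rows of a tile is a switch that removes $\Psi_{xyz}$.

Apply Lemma A.8 again, with $C=\{h+1,\dots,n\}$ and with each line needing the items it still lacks. Conditions (a) and (b) held after the erasure because the erased entries were a valid filling, and placing the tiles preserved them. Condition (c) holds because each line and each item has only $o(K)$ entries or forbidden pairs.

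We obtain an admissible array with the same box entries and the same columns $|s|\le h$ as before. Form the $K-u$ orders of Step 3, and then perform the box's switch and all tile switches in the rows $\pi_i$ only. The slot matrix is $J-M$, and the margin matrix is $N+2E^2-2E^2=N$. ∎
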